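# Provable Laplacian Features for Influence Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

Vaswani et al. (2017) make online influence maximization scalable by assuming that pairwise reachabilities are nearly linear in $d$ node features. Their features are the bottom eigenvectors of the graph Laplacian. We ask whether diffusion really has this structure. For the independent cascade model the answer is no: $n/2$ eigenvectors can leave a constant error on an $n$-node expander.

We show that one number per node repairs the features in every symmetric independent cascade model. Multiply each node's features by the probability that it starts a large cascade. Then the activation probabilities of every set of at most $K$ seeds are linear in the features, up to a mean squared error of $O\big((n/(d+K))^{-c\min\{1,\sqrt{\lambda_{d+1}}\}}\big)$. Here $\lambda_{d+1}$ is the first discarded eigenvalue and $c>0$ is an absolute constant. Nothing is assumed about degrees, edge probabilities or the distance from criticality. The exponent $\sqrt{\lambda_{d+1}}$ is optimal up to a constant factor, even among arbitrary features. The proof rests on a percolation theorem for arbitrary weighted graphs, also with an optimal exponent: large clusters other than the $d$ largest contain few nodes.

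## 1 Introduction

In viral marketing, a product is offered to a few *seed* users in the hope that word of mouth carries it through a social network. *Influence maximization* (IM) asks for the seeds that reach the most users in expectation (Kempe et al., 2003). A marketer usually knows the network but has to learn how information moves across it.

Vaswani et al. (2017) proposed to learn the *pairwise reachabilities* $p^*_{u,v}$, where $p^*_{u,v}$ is the probability that seeding $u$ alone influences $v$. To avoid estimating $n^2$ numbers, they assume that $p^*_{u,v}\approx\langle\theta_u,x_v\rangle$ for known features $x_v\in\mathbb R^d$. They take the features from the bottom $d$ Laplacian eigenvectors, on the intuition that reachability is a smooth function on the graph. Their regret analysis treats linearity as a hypothesis, and their evidence for the features is experimental.

There is reason to doubt the intuition. Laplacian eigenvectors describe a random walk, whereas a cascade is a nonlinear process with phase transitions. Two adjacent nodes can also have very different chances of being reached.

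We determine how far the intuition holds for the symmetric independent cascade (IC) model (Section 2). We first prove that the Laplacian spectrum limits the number of large clusters (Section 3). We then prove that reachability is close to a smooth function times a fixed function of the target, the same for all seed sets (Section 4). Rescaled Laplacian features therefore have polynomially small error whenever $\lambda_{d+1}$ is bounded below. The rate is optimal, the rescaling is necessary, and symmetry cannot be dropped (Section 5). Finally, the rescaling can be learned from a number of cascades that does not depend on $n$, and the same features generalize across sources (Section 6).

## 2 Influence Maximization

### 2.1 Diffusion Model

The network $\mathcal G$ has a node set $\mathcal V$ of size $n$. In the *symmetric IC model*, each pair $\{v,w\}$ is *live* independently with probability $q_{vw}\in[0,1)$, and non-edges have $q_{vw}=0$. The components of the live graph are called *clusters*, and $C_v$ is the cluster of $v$. A seed set $S$ influences the clusters that it meets.

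Directed IC with $q_{vw}=q_{wv}$ gives the influenced set the same law, because a cascade needs to test each pair in only one direction.

Let $F(S,v)$ be the probability that $S$ influences $v$. The *spread* is $F(S)=\sum_vF(S,v)$, and $p^*_{u,v}=F(\{u\},v)$. We also use the *rates* $a_{vw}=-\log(1-q_{vw})\ge q_{vw}$, and write $a(A,B)=\sum_{v\in A,w\in B}a_{vw}$.

### 2.2 Laplacian Features

Fix any symmetric weights with $0\le b_{vw}\le a_{vw}$, and let
$$(Lg)(v)=\sum_w b_{vw}\,\big(g(v)-g(w)\big).$$
The choice $b=q$ gives the Laplacian weighted by the influence probabilities. If every edge has probability at least $q_0$, we may instead put $b=q_0$ on every edge. This gives $q_0$ times the unweighted Laplacian, whose eigenvectors are the features of Vaswani et al. (2017) and depend on $\mathcal G$ alone.

Let $0=\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $L$, and fix $1\le d<n$. The rows of $X\in\mathbb R^{d\times n}$ are orthonormal eigenvectors for $\lambda_1,\dots,\lambda_d$, and $x_v$ is column $v$ of $X$. We write
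$$\Pi=X^\top X,\qquad \gamma=\min\{1,\sqrt{\lambda_{d+1}}\}.$$

### 2.3 Performance Metric

The error of features $y=(y_v)_{v\in\mathcal V}$ in $\mathbb R^d$ on a seed set $S$ is
$$\operatorname{err}(S,y)=\min_{\theta\in\mathbb R^d}\frac1n\sum_{v}\big(F(S,v)-\langle\theta,y_v\rangle\big)^2 .$$
For singletons, this measures the violation of the linear generalization assumption.

It also controls the surrogate objective $f(S,p^*)=\sum_v\max_{u\in S}p^*_{u,v}$. If every singleton has error at most $\varepsilon$, then by Cauchy–Schwarz, replacing $p^*$ with its linear fit changes $f(S,p^*)$ by at most $n\sqrt{|S|\varepsilon}$.

## 3 Number of Large Clusters

If the live graph had many more than $d$ large clusters, seeds could switch them on in more patterns than $d$ features can express. Our first theorem, proved in Appendix A, rules this out. List the clusters as $C_{(1)},C_{(2)},\dots$ in order of decreasing size.

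**Theorem 1.** *For any symmetric IC model and any real $\ell\ge1$,*
$$\mathbb E\sum_{i>d}|C_{(i)}|\,\mathbf 1\{|C_{(i)}|\ge\ell\}\;\le\;300\,n\,\ell^{-\gamma/160}.$$

The bound depends on $d$ only through $\lambda_{d+1}$, and it involves no degrees. In particular, if $\lambda_{d+1}\log^2n\to\infty$, then with high probability there are at most $d$ clusters of linear size.

## 4 Approximation Bound

Fix a budget $K\le n-d$, and put
$$N=\frac{n}{d+K},\qquad \tau_v=\mathbb P\big(|C_v|\ge\sqrt N\big).$$
We call $\tau_v$ the *take-off probability* of $v$. The *rescaled features* $\tau x$ assign the vector $\tau_vx_v$ to node $v$. Our main result is the following.

**Theorem 2.** *For any symmetric IC model and any seed set $S$ with $|S|\le K$,*
$$\operatorname{err}(S,\tau x)\le 1100\,N^{-\gamma/6400}.$$
*If $\tau$ is replaced by any $\hat\tau\in[0,1]^{\mathcal V}$, the bound increases by at most $\frac3n\|\hat\tau-\tau\|_2^2$.*

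If $\lambda_{d+1}$ is bounded below and $d+K\le n^{1-\Omega(1)}$, the error is $n^{-\Omega(1)}$. More generally, it vanishes whenever $N\to\infty$ and $\lambda_{d+1}\log^2N\to\infty$. This gives a rule for choosing $d$: keep the eigenvalues up to a large multiple of $1/\log^2N$. On a vertex-transitive model $\tau$ is constant, so the original features need no correction. We have not optimized the constants, and the bound should be read asymptotically.

For comparison, singletons always admit some good features. The matrix $p^*$ is positive semidefinite with unit diagonal, so its top $d$ eigenvectors give error at most $1/(d+1)$. However, those features consist of $dn$ unknown numbers, and that bound does not vanish for fixed $d$. With the unweighted Laplacian, the only unknown part of our features is the single vector $\tau$.

We now sketch the proof, which is given in Appendix B. Let $R$ be the influenced set, and let $z(v)$ be the take-off probability of $v$ after $R$ is deleted from the network. Then $F(S,v)\approx\mathbb E[\tau_v-z(v)]$.

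We first prove a zero–one law: for most $v$, either $z(v)\approx0$ or $z(v)\approx\tau_v$. We then show that a short random walk rarely passes between these two kinds of nodes. A Chebyshev polynomial argument turns this separation into a low-frequency function $\psi$ that is near $1$ on the first kind and near $0$ on the second. Hence $F(S,v)\approx\tau_v\,\mathbb E\psi(v)$.

## 5 Lower Bounds

The next theorem is proved in Appendix C.

**Theorem 3.** *There is an absolute constant $c_0>0$ such that the following hold.*

1. *(Rate.) For all integers $K\ge d\ge1$, $s\ge1$ and $H\ge3$, there is a symmetric IC model with $b=a$, $\lambda_2\ge c_0/s^2$ and $N\ge2^{sH}$ in which all features $y$ in $\mathbb R^d$ satisfy*
$$\max_{|S|=K}\operatorname{err}(S,y)\ge\tfrac1{40}2^{-H}\ge\tfrac1{40}N^{-1/s}.$$
2. *(Rescaling.) There are symmetric IC models with $n\to\infty$, all edge probabilities $1/2$, $b=a$ and $\lambda_2\ge c_0$, in which some source $u$ has $\operatorname{err}(\{u\},x)\ge\frac1{16}-o(1)$ for every $d\le n/2$.*
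3. *(Symmetry.) There are directed IC models with $n\to\infty$ whose weights $q_{vw}+q_{wv}$ give $\lambda_2\ge n/8$, and in which all features $y$ of dimension $d<n/4$ satisfy $\max_u\operatorname{err}(\{u\},y)\ge\frac1{64}$.*

Fix $\lambda\le c_0$ and $d\le K$. By part 1 and Theorem 2, the worst-case error over models with $\lambda_{d+1}\ge\lambda$ is $N^{-\Theta(\sqrt\lambda)}$. No other features improve the order of this exponent, even if they are chosen with full knowledge of the model.

Taking $H=3$ gives constant error with $\lambda_2=\Omega(1/\log^2N)$, so the cutoff in Section 4 is sharp. In the models of part 2, a single rescaled feature has error $n^{-\Omega(1)}$.

The linear threshold model is simpler when it is reversible, and needs no rescaling. Let $b\ge0$ be symmetric, and let the weight of $w$ on $v$ be $b_{vw}/\kappa_v$, where $\kappa_v\ge\sum_wb_{vw}$. In the live-edge form of that model, a node $v\notin S$ is influenced only if it selects a neighbor that $S$ reaches without using $v$. So $g=F(S,\cdot)$ satisfies $Lg\le0$ off $S$, and $(Lg)(u)\le\kappa_u$ on $S$. It follows that
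$$\lambda_{d+1}\|g-\Pi g\|_2^2\le g^\top Lg\le\sum_{u\in S}\kappa_u .$$

## 6 Consequences for Learning and Seeding

Pairwise influence feedback reveals the set of nodes that a seed influences. Suppose that the marketer seeds one uniformly random node in each of $T$ rounds and observes the sets $R_1,\dots,R_T$. For $\varepsilon\in(0,1)$, put $\ell'=\max\{\sqrt N,\varepsilon n/d\}$ and
$$\hat\tau_v=\min\Big\{1,\ \frac1T\sum_{t=1}^T\frac n{|R_t|}\,\mathbf 1\{v\in R_t,\ |R_t|\ge\ell'\}\Big\}.$$

**Corollary 1.** *Let $\beta=1100\,N^{-\gamma/6400}$. In any symmetric IC model:*

1. *If $T\ge d/\varepsilon^2$, then $\mathbb E\max_{|S|\le K}\operatorname{err}(S,\hat\tau x)\le2\beta+6\varepsilon$.*
2. *Some $\Theta\in\mathbb R^{d\times d}$ satisfies $\frac1{n^2}\sum_{u,v}\big(p^*_{u,v}-\tau_u\tau_v\,x_u^\top\Theta x_v\big)^2\le2\beta$.*
3. *The expected spread of $j$ independent uniform seeds is at least $\max_{|S|\le K}F(S)-n(d/j+\beta)$.*

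The proof is in Appendix D. Part 2 supplies a generalization across source nodes, a direction raised at the end of Vaswani et al. (2017). It describes the reachability matrix by $n+d^2$ unknown numbers instead of $dn$. Part 3 shows that, when $\beta$ is small, seeds beyond the first $d/\varepsilon$ add only about $\varepsilon n$ to the spread.

## 7 Related Work

Linear generalization appears as an assumption in Vaswani et al. (2017) for reachabilities, and in Wen et al. (2017) for edge probabilities. Spectral bandits (Valko et al., 2014) assume that rewards are smooth on a graph. We know of no earlier approximation guarantee for Laplacian features in the IC model.

The closest rigorous results concern uniqueness of the giant component, which corresponds to $d=1$. Alon et al. (2004) prove uniqueness on bounded-degree expanders with a common edge probability, including for clusters of size $n^\omega$ for some $\omega<1$. Alimohammadi et al. (2021a,b) treat large-set expanders with bounded average degree and a local limit, and estimate outbreak sizes from local take-off probabilities. Bollobás et al. (2010) treat dense graph sequences, and Diskin et al. (2026) give further expansion conditions for uniqueness. Theorem 1 covers every $d$ and arbitrary edge probabilities at finite $n$.

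Christoph et al. (2026) and Hartarsky et al. (2026) address the complementary question of when large clusters exist in general graphs. Akbarpour et al. (2018) show that a few extra random seeds can match optimal seeding in random graph models. Part 3 of Corollary 1 is a counterpart for fixed networks.

Several of our tools adapt known ideas.

- Lemma 2 uses the fluctuation argument of Aizenman et al. (1987), with random terminals as in the two-ghost inequality of Hutchcroft (2020). We bound the fluctuations by a Fisher information, which keeps degrees out of the estimate.
- Lemma 3 uses the formula of Carne (1985). It is in the spirit of Chung et al. (1996), who bound eigenvalues by the distances between sets.
- Lemma 4 is a lossy, elementary relative of the inequality conjectured by Kozma and Nitzan (2024).
- The first construction in Appendix C isolates dense pieces behind trees, as Krivelevich et al. (2018) do to obtain large second components.

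## 8 Conclusion

In the symmetric IC model, the smooth object is reachability divided by the take-off probability of the target. Laplacian features corrected in this way attain the optimal order of the error exponent, and the correction is cheap to learn.

Our results concern approximation, and we do not derive a regret bound from them. Doing so would require a bandit analysis that tolerates misspecification in mean square. We also leave open the best constant in the exponent of Theorem 2.

## References

Aizenman, M., Kesten, H., and Newman, C. M. Uniqueness of the infinite cluster and continuity of connectivity functions for short and long range percolation. *Comm. Math. Phys.*, 111, 1987.

Akbarpour, M., Malladi, S., and Saberi, A. Diffusion, seeding, and the value of network information. In *EC*, 2018.

Alimohammadi, Y., Borgs, C., and Saberi, A. Locality of random digraphs on expanders. arXiv:2103.09952, 2021a.

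Alimohammadi, Y., Borgs, C., and Saberi, A. Algorithms using local graph features to predict epidemics. arXiv:2110.08961, 2021b.

Alon, N., Benjamini, I., and Stacey, A. Percolation on finite graphs and isoperimetric inequalities. *Ann. Probab.*, 32, 2004.

Bollobás, B., Borgs, C., Chayes, J., and Riordan, O. Percolation on dense graph sequences. *Ann. Probab.*, 38, 2010.

Carne, T. K. A transmutation formula for Markov chains. *Bull. Sci. Math.*, 109, 1985.

Christoph, M., Morawski, P., and Wigderson, Y. The critical probability for percolation on finite graphs. arXiv:2608.19145, 2026.

Chung, F. R. K., Grigor'yan, A., and Yau, S.-T. Upper bounds for eigenvalues of the discrete and continuous Laplace operators. *Adv. Math.*, 117, 1996.

Diskin, S., Kang, M., Krivelevich, M., and Markbreit, I. Combinatorial properties of the giant under supercritical percolation. arXiv:2611.24606, 2026.

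Hartarsky, I., Severo, F., and Teixeira, A. Weighted isoperimetry implies percolation. arXiv:2609.07768, 2026.

Hutchcroft, T. Locality of the critical probability for transitive graphs of exponential growth. *Ann. Probab.*, 48, 2020.

Kempe, D., Kleinberg, J., and Tardos, É. Maximizing the spread of influence through a social network. In *KDD*, 2003.

Kozma, G. and Nitzan, S. A reduction of the $\theta(p_c)=0$ problem to a conjectured inequality. arXiv:2401.12397, 2024.

Krivelevich, M., Lubetzky, E., and Sudakov, B. Asymptotics in percolation on high-girth expanders. arXiv:1803.11553, 2018.

Valko, M., Munos, R., Kveton, B., and Kocák, T. Spectral bandits for smooth graph functions. In *ICML*, 2014.

Vaswani, S., Kveton, B., Wen, Z., Ghavamzadeh, M., Lakshmanan, L. V. S., and Schmidt, M. Model-independent online learning for influence maximization. In *ICML*, 2017. arXiv:1703.00557.

Wen, Z., Kveton, B., Valko, M., and Vaswani, S. Online influence maximization under independent cascade model with semi-bandit feedback. In *NIPS*, 2017.

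# Appendices

Theorems 1 and 2 are trivial if $\gamma=0$, so we assume $\gamma>0$. Products of vectors and inequalities between vectors are entrywise, and $\|\cdot\|$ is the Euclidean norm.

## A Proof of Theorem 1

Fix $\ell\ge1$, and call a cluster *large* if it has at least $\ell$ nodes. For $R\subseteq\mathcal V$, let $z_R(v)$ be the probability that $v$ lies in a large cluster of $\mathcal G-R$, with $z_R=0$ on $R$. Put
$$J_R=\sum_{y\notin R}a(y,R)\,z_R(y).$$
The event that a given seed set influences exactly $R$ depends only on the edges that touch $R$. Conditioned on this event, the edges of $\mathcal G-R$ keep their original law. We call this the *Markov property*.

For $\mu>0$, the matrix $\mu(\mu I+L)^{-1}=\int_0^\infty\mu e^{-\mu t}e^{-tL}\,dt$ is symmetric, positive definite and entrywise nonnegative, and its rows sum to one. We use two such matrices:
$$Q=2(2I+L)^{-1},\qquad M=4(4I+L)^{-1}.$$

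### A.1 From Cascades to Random Walks

**Lemma 1.** *For all $R,A\subseteq\mathcal V$, we have $\mathbf 1_A^\top Qz_R\le2\sum_{v\in A}z_R(v)+J_R$.*

*Proof.* Write $z=z_R$. Fix $v\notin R$ and work in $\mathcal G-R$. Let $W$ be the union of the large clusters of $\mathcal G-R-v$, and let $Y=a(v,W)$. Given $W$, the probability that $v$ has no live edge to $W$ is $e^{-Y}$.

If the cluster of $w$ is large and that of $v$ is not, then $w\in W$ and $v$ has no live edge to $W$. Hence $(z(w)-z(v))^+\le\mathbb E[\mathbf 1\{w\in W\}e^{-Y}]$, and
$$\sum_wa_{vw}\big(z(w)-z(v)\big)^+\le\mathbb E[Ye^{-Y}]\le\mathbb E[1-e^{-Y}]\le z(v).$$
Since $b\le a$, we get $(Lz)(v)\ge-z(v)$ for $v\notin R$.

Define $\nu(v)=\mathbf 1\{v\in R\}\sum_wa_{vw}z(w)$, so that $\sum_v\nu(v)=J_R$. For $v\in R$ we have $(Lz)(v)\ge-\nu(v)$. Together, the two bounds give $(2I+L)z\ge z-\nu$. Multiplying by $Q$ gives $Qz\le2z+Q\nu$, and the lemma follows by summing over $A$. ∎

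### A.2 Bound on the Rate Between Large Clusters

**Lemma 2.** *Fix $S\subseteq\mathcal V$, and call a cluster heavy if it is large or meets $S$. Summing over unordered pairs of distinct heavy clusters,*
$$\mathbb E\sum_{\{A,B\}}a(A,B)\le5n\Big(\frac{|S|}n+\frac1\ell\Big)^{1/4}.$$

*Proof.* Multiply all rates by $s>0$, and let $\pi_s(A)$ be the probability that $A$ is a cluster. Whether $\pi_s(A)>0$ does not depend on $s$. For such $A$, put $\sigma(A)=\frac{d}{ds}\log\pi_s(A)\big|_{s=1}$.

*Step 1: an identity.* Fix $Z\subseteq\mathcal V$. Let $A_1,\dots,A_j$ be disjoint sets that cover $Z$ and each meet it. They are the clusters meeting $Z$ with probability
$$\prod_i\pi_s(A_i)\cdot\exp\Big(s\sum_{i<i'}a(A_i,A_{i'})\Big),$$
because the product counts every edge between two of the sets twice. These probabilities sum to one over all such families. Differentiating this finite sum at $s=1$ shows that the random clusters $A_i$ meeting $Z$ satisfy
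$$\mathbb E\sum_{i<i'}a(A_i,A_{i'})=-\mathbb E\sum_i\sigma(A_i).\tag{1}$$

*Step 2: the size of $\sigma$.* We generate $C_v$ from independent exponential variables $\omega_1,\omega_2,\dots$ of rate $s$. When $j$ nodes have been found, list in a fixed order the untested edges from these nodes to the rest. Declare live the first edge at which the cumulative $a$-weight exceeds $\omega_j$, and add its other endpoint. Declare the earlier edges dead and leave the later ones untested. If no such edge exists, stop.

This produces $C_v$ with its law under the rates $sa$, by a rule that does not involve $s$. Fix an integer $k$. For $A\ni v$ with $|A|\le k$, the event $\{C_v=A\}$ is a fixed set of values of $(\omega_1,\dots,\omega_k)$. Differentiating the density $s^ke^{-s\sum_j\omega_j}$ at $s=1$ gives
$$\sigma(A)=\mathbb E\Big[\sum_{j\le k}(1-\omega_j)\ \Big|\ C_v=A\Big].$$
By Jensen's inequality, $\mathbb E[\sigma(C_v)^2\mathbf 1\{|C_v|\le k\}]\le k$. Since $y^{-3/2}=\int_y^\infty\frac32t^{-5/2}dt$, we obtain
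$$\mathbb E\sum_{\text{clusters }A}\frac{\sigma(A)^2}{|A|^{1/2}}=\sum_v\mathbb E\frac{\sigma(C_v)^2}{|C_v|^{3/2}}\le n\int_1^\infty\tfrac32t^{-3/2}dt=3n.$$
At most $|Z|$ clusters meet $Z$, so $\sum_i|A_i|^{1/2}\le\sqrt{n|Z|}$. By Cauchy–Schwarz, the quantity in (1) is at most $\sqrt3\,n(|Z|/n)^{1/4}$.

*Step 3: random terminals.* Form $Z$ by adding each node to $S$ independently with probability $1/\ell$. Given the live edges, two distinct heavy clusters both meet $Z$ with probability at least $(1-1/e)^2$. The lemma follows from $\mathbb E|Z|^{1/4}\le(|S|+n/\ell)^{1/4}$ and $\sqrt3/(1-1/e)^2<5$. ∎

### A.3 Separating Two Sets by a Smooth Function

**Lemma 3.** *Let $A,B\subseteq\mathcal V$ be disjoint, with $\mathbf 1_A^\top Q\mathbf 1_B\le\delta n$. Define $D(g)=\|(g-\mathbf 1_A)\mathbf 1_{A\cup B}\|$. Then some $\psi\in[0,1]^{\mathcal V}$ satisfies*
$$D(\psi)^2+\|\psi-\Pi\psi\|^2\le35\,n\,\delta^{\gamma/40}.$$

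*Proof.* If $\delta\ge1$, take $\psi=0$. The case $\delta=0$ follows from the others by compactness. So let $0<\delta<1$.

*Step 1: short walks.* Put $U=Q\mathbf 1_A$. Since $(2I+L)U\ge0$, we have $(4I+L)U\ge2U$. Multiplying by $M$ gives $MU\le2U$.

Let $\xi$ be the indicator of $\{U\ge\delta^{2/3}\}$. Then $\xi\le\delta^{-2/3}U$, so for all $j\ge0$,
$$\mathbf 1_B^\top M^j\xi\le2^j\delta^{-2/3}\,\mathbf 1_B^\top U\le2^j\delta^{1/3}n.$$
Next let $A_0=\{v\in A:U(v)<\delta^{1/3}\}$. The matrix $Q-\mathbf 1\mathbf 1^\top/n$ is positive semidefinite, so
$$|A_0|^2/n\le\mathbf 1_{A_0}^\top Q\mathbf 1_{A_0}\le\mathbf 1_{A_0}^\top U\le\delta^{1/3}|A_0|.$$
Thus $|A_0|\le\delta^{1/3}n$. Since $\mathbf 1_{A\setminus A_0}\le\delta^{-1/3}U$ and $M$ is symmetric,
$$\mathbf 1_{A\setminus A_0}^\top(\mathbf 1-M^j\xi)=\mathbf 1_{A\setminus A_0}^\top M^j(\mathbf 1-\xi)\le2^j\delta^{-1/3}\,U^\top(\mathbf 1-\xi)\le2^j\delta^{1/3}n.$$
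The entries of $M^j\xi$ lie in $[0,1]$, so these three bounds give
$$D(M^j\xi)^2\le3\cdot2^j\delta^{1/3}n.\tag{2}$$

*Step 2: longer walks.* Put $r=\frac1{15}\log(1/\delta)$, $t=\lfloor r/\gamma\rfloor$ and $\psi=M^t\xi\in[0,1]^{\mathcal V}$. We will use that $D(\sum_ic_ig_i)\le\sum_i|c_i|D(g_i)$ whenever $\sum_ic_i=1$.

Let $T_j$ be the $j$-th Chebyshev polynomial. Its coefficients sum to $T_j(1)=1$. By the recurrence $T_{j+1}(y)=2yT_j(y)-T_{j-1}(y)$, their absolute values sum to at most $(1+\sqrt2)^j$. For $j\le r$, inequality (2) therefore gives
$$D(T_j(M)\xi)\le\sqrt{3n}\;4^r\delta^{1/6}\le\sqrt{3n}\,e^{-r}.$$
For every $j$ we also have $D(T_j(M)\xi)\le2\sqrt n$, because $T_j(M)$ has operator norm at most one.

Let $\zeta$ be a sum of $t$ independent uniform signs. The identity $\cos^t\varphi=\mathbb E\cos(\zeta\varphi)$ gives Carne's formula $M^t=\mathbb E\,T_{|\zeta|}(M)$. By Hoeffding's inequality, $\mathbb P(|\zeta|>r)\le2e^{-\gamma r/2}$. Hence
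$$D(\psi)\le(\sqrt3+4)\sqrt n\,e^{-\gamma r/2}.$$

*Step 3: high frequencies.* On the range of $I-\Pi$, the matrix $M$ has norm at most $(1+\gamma^2/4)^{-1}\le e^{-\gamma^2/5}$. As $t\ge r/\gamma-1$, we get $\|\psi-\Pi\psi\|\le e^{1/5}\sqrt n\,e^{-\gamma r/5}$.

The squares of the last two bounds sum to at most $35ne^{-2\gamma r/5}\le35n\delta^{\gamma/40}$. ∎

### A.4 Completing the Proof

Let $\Delta=\frac1n\sum_{A\ne B}\mathbf 1_A^\top Q\mathbf 1_B$, where the sum is over ordered pairs of distinct large clusters. The Markov property, Lemma 1 with $R=A$, and Lemma 2 with $S=\emptyset$ give
$$n\,\mathbb E\Delta=\sum_{|A|\ge\ell}\pi_1(A)\,\mathbf 1_A^\top Qz_A\le\sum_{|A|\ge\ell}\pi_1(A)J_A=\mathbb E\sum_{A\ne B}a(A,B)\le10\,n\,\ell^{-1/4}.$$

We need a standard fact. Let $\chi$ be a random vector whose covariance $\Sigma$ has eigenvalues $\mu_1\ge\mu_2\ge\cdots$. Let $\mathcal Y$ be a subspace of dimension at most $d$, with orthogonal projection $\Pi_{\mathcal Y}$. Then
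$$\mathbb E\operatorname{dist}(\chi,\mathcal Y)^2\ge\operatorname{tr}\big((I-\Pi_{\mathcal Y})\Sigma\big)\ge\sum_{i>d}\mu_i.\tag{3}$$

Fix the live edges. Let $W$ be the union of the large clusters, and let $\mathcal Y\subseteq\mathbb R^W$ be the restriction of the row space of $X$. Select each large cluster independently with probability $1/2$, and let $\chi\in\mathbb R^W$ be the indicator of the selected nodes.

Apply Lemma 3 to the selected and unselected parts of $W$, with $\delta=\Delta$. For every selection,
$$\operatorname{dist}(\chi,\mathcal Y)^2\le\big(D(\psi)+\|\psi-\Pi\psi\|\big)^2\le70\,n\,\Delta^{\gamma/40}.$$
The nonzero eigenvalues of the covariance of $\chi$ are the numbers $|A|/4$, one for each large cluster $A$. So (3) gives
$$\sum_{i>d}|C_{(i)}|\,\mathbf 1\{|C_{(i)}|\ge\ell\}\le280\,n\,\Delta^{\gamma/40}.$$
By Jensen's inequality, the expectation of the right side is at most $280n(10\ell^{-1/4})^{\gamma/40}\le300n\ell^{-\gamma/160}$. ∎

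## B Proof of Theorem 2

### B.1 Take-Off Probabilities Within a Small Cluster

**Lemma 4.** *In any symmetric IC model, let $z(v)=\mathbb P(|C_v|\ge\ell)$. For every node $y$ and every real $k\ge1$,*
$$\mathbb E\Big[\mathbf 1\{|C_y|\le k\}\sum_{v\in C_y}z(v)\Big]\le k^2z(y).$$

*Proof.* For a fixed set $A$, let $h(A)$ be the probability that some large cluster meets $A$. If $C_v$ is large and no large cluster meets $A$, then $C_v$ is a large cluster of $\mathcal G-A$. Thus $h(A\cup\{v\})-h(A)\le z_A(v)$ for $v\notin A$.

Explore $C_y$ by testing, one at a time, edges from the nodes found so far to the remaining nodes. Let $v_1=y,v_2,\dots$ be the nodes in order of discovery, and let $A_j=\{v_1,\dots,v_j\}$.

When $v_j$ is found, every tested edge touches $A_{j-1}$. At that moment, the conditional probability that $C_y$ is large is therefore at least $z_{A_{j-1}}(v_j)$. Hence
$$z(y)\ge\mathbb E\big[\mathbf 1\{|C_y|\ge j\}\big(h(A_j)-h(A_{j-1})\big)\big].$$
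Summing over $1\le j\le k$ and telescoping gives $k\,z(y)\ge\mathbb E[\mathbf 1\{|C_y|\le k\}h(C_y)]$. Finally, $z(v)\le h(A)$ whenever $v\in A$, which gives the second factor $k$. ∎

### B.2 Deleting the Influenced Set

Put $\ell=\sqrt N$, $\eta=N^{-1/40}$ and $k=1/\eta$. Then $(d+K)\ell=n/\ell\le\eta n$.

Let $R$ be the random set influenced by $S$, and write $z=z_R$ and $J=J_R$. Deleting nodes can only shrink clusters, so $0\le z\le\tau$.

By the Markov property, $\mathbb Ez(v)=\mathbb P(v\notin R,\ |C_v|\ge\ell)$. Therefore $\mathbb E[\tau_v-z(v)]=\mathbb P(v\in R,\ |C_v|\ge\ell)$. At most $K\ell$ nodes of $R$ lie outside large clusters, so
$$\sum_v\big|F(S,v)-\mathbb E[\tau_v-z(v)]\big|\le\eta n.\tag{4}$$
Likewise, $\mathbb EJ$ is the expected total rate between $R$ and the large clusters outside it. By Lemma 2 and $K/n\le1/\ell$,
$$\mathbb EJ\le5n(2/\ell)^{1/4}\le6\eta^5n.\tag{5}$$

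### B.3 Zero–One Law

We claim that
$$\mathbb E\sum_{v:\,z(v)>\eta^2}\big(\tau_v-z(v)\big)\le307\,n\,\eta^{\gamma/160}.\tag{6}$$

Fix $R$ and draw a fresh set of live edges, with probability $\mathbb P'$ and expectation $\mathbb E'$. For $v\notin R$, let $C'_v$ be the resulting cluster of $v$ in $\mathcal G-R$.

The difference $\tau_v-z(v)$ is the probability that the cluster of $v$ in $\mathcal G$ is large while $C'_v$ is not. This requires a live edge from $C'_v$ to $R$. Given $C'_v$, such an edge exists with probability at most $a(C'_v,R)$. So $\tau_v-z(v)\le g_1(v)+g_2(v)$, where
$$g_1(v)=\mathbb P'(k<|C'_v|<\ell),\qquad g_2(v)=\mathbb E'\big[\mathbf 1\{|C'_v|\le k\}\,a(C'_v,R)\big].$$

By the Markov property, $\mathbb E\sum_{v\notin R}g_1(v)$ is at most the expected number of nodes $v$ with $k<|C_v|<\ell$. The $d$ largest clusters contain at most $d\ell\le\eta n$ such nodes. By Theorem 1 with threshold $k$, the other clusters contain at most $300n\eta^{\gamma/160}$ of them in expectation.

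For the second term, we apply Lemma 4 in $\mathcal G-R$:
$$\sum_{v\notin R}z(v)g_2(v)=\sum_{y\notin R}a(y,R)\,\mathbb E'\Big[\mathbf 1\{|C'_y|\le k\}\sum_{v\in C'_y}z(v)\Big]\le k^2J.$$
Hence $\sum_{v:z(v)>\eta^2}g_2(v)\le\eta^{-4}J$. By (5), this has expectation at most $6\eta n$. Adding the three contributions proves (6).

### B.4 Completing the Proof

Let $A=\{v:z(v)\le\eta^2\}$ and $B=\{v:z(v)>\eta\}$. These sets are disjoint, and $\mathbf 1_B\le z/\eta$. Lemma 1 gives $\mathbf 1_A^\top Q\mathbf 1_B\le\delta n$ with $\delta=2\eta+J/(\eta n)$. By (5), $\mathbb E\delta\le8\eta$.

For each value of $R$, choose $\psi$ by Lemma 3. Jensen's inequality gives
$$\mathbb E\big[D(\psi)^2+\|\psi-\Pi\psi\|^2\big]\le35n(8\eta)^{\gamma/40}\le37\,n\,\eta^{\gamma/40}.\tag{7}$$

Entrywise, we have
$$|\tau-z-\tau\psi|=|(\tau-z)(1-\psi)-z\psi|\le(1-\psi)\mathbf 1_A+\psi\mathbf 1_B+(\tau-z)\mathbf 1_{\mathcal V\setminus A}+\eta.$$
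Sum over nodes and take expectations. The first two terms contribute at most $\sqrt n\,\mathbb ED(\psi)\le7n\eta^{\gamma/80}$, by (7). The third term is bounded by (6), and the fourth contributes $\eta n$.

Put $\bar\psi=\mathbb E\psi\in[0,1]^{\mathcal V}$. Adding (4), we obtain
$$\|F(S,\cdot)-\tau\bar\psi\|^2\le\sum_v|F(S,v)-\tau_v\bar\psi(v)|\le316\,n\,\eta^{\gamma/160}.$$
By (7) and convexity, $\|\bar\psi-\Pi\bar\psi\|^2\le37n\eta^{\gamma/40}$.

Take $\theta=X\bar\psi$, so that $\langle\theta,x_v\rangle=(\Pi\bar\psi)(v)$. For any $\hat\tau\in[0,1]^{\mathcal V}$,
$$\begin{aligned}\|F(S,\cdot)-\hat\tau\,\Pi\bar\psi\|^2&\le3\|F(S,\cdot)-\tau\bar\psi\|^2+3\|\tau-\hat\tau\|^2+3\|\bar\psi-\Pi\bar\psi\|^2\\&\le1100\,n\,\eta^{\gamma/160}+3\|\tau-\hat\tau\|^2.\end{aligned}$$
Since $\eta^{\gamma/160}=N^{-\gamma/6400}$, the theorem follows. ∎

## C Proof of Theorem 3

### C.1 Rate

**Construction.** Put $m=2^{sH-3}$. Take $4K$ cliques of $ms$ nodes each, called *cores*. Give their edges a probability that is at least $1/4$ and large enough for each core to be connected with probability at least $7/8$.

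In each core, choose $m$ *roots*. Attach to each root a complete binary tree of height $H$, with every edge replaced by a path of $s$ edges of probability $1/4$. Finally, join every two leaves of the whole network by an edge of rate $1/\Lambda$, where $\Lambda$ is the total number of leaves.

Then $n=4Kms(2^{H+1}-1)$ and $N\ge n/(2K)\ge2^{sH}$.

**Spectral gap.** Let $g$ sum to zero over the leaves, and put $E=g^\top Lg$. Let $\alpha_j$ be the norm of $g$ on the original tree nodes of depth $j$. The edges between leaves contribute exactly $\alpha_H^2$ to $E$, so $\alpha_H^2\le E$.

Let $E_j$ be the sum of the squared increments of $g$ along the paths between depths $j$ and $j+1$. These edges have rate at least $1/4$, so $\sum_jE_j\le4E$. Each parent has two children, so the triangle inequality and Cauchy–Schwarz give
$$\sqrt2\,\alpha_j\le\alpha_{j+1}+\sqrt{sE_j}.$$
Taking Euclidean norms over $0\le j<H$ yields
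$$(\sqrt2-1)\Big(\sum_{j<H}\alpha_j^2\Big)^{1/2}\le\alpha_H+2\sqrt{sE}.$$
Thus $\sum_{j\le H}\alpha_j^2=O(sE)$.

Now compare each non-root tree node with the lower end of its path. Compare each core node with a root of its core, using each root for $s$ nodes. This gives
$$\|g\|^2\le2s\sum_{j\le H}\alpha_j^2+8s^2E+8E=O(s^2E).$$
The bound holds on a subspace of codimension one, so $\lambda_2\ge c_0/s^2$ by the Courant–Fischer theorem.

**Error.** Split the cores into $K$ groups of four. Choose one core uniformly and independently from each group, and let $S$ contain one node of each chosen core. Restrict all vectors to the core nodes, and let $\chi$ be the indicator of the chosen cores.

An unchosen core is reached only if one of its root-to-leaf paths is live. This has probability at most $m2^H4^{-sH}\le1/8$. So $|F(S,v)-\chi(v)|\le1/8$ at every core node, and $\|F(S,\cdot)-\chi\|\le\frac14\sqrt{Kms}$.

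The covariance of $\chi$ has $3K$ eigenvalues equal to $ms/4$. By (3) and $d\le K$, some choice of cores puts $\chi$ at distance at least $\sqrt{Kms/2}$ from the span of the features. For that choice,
$$\operatorname{err}(S,y)\ge\frac{Kms}n\Big(\frac1{\sqrt2}-\frac14\Big)^2\ge\frac{2^{-H}}{40}.\qquad∎$$

The same models show that the exponent in Theorem 1 has the optimal order. Take $K=d$ and $\ell=ms$. In expectation, at least $3d$ cores are connected and cut off from the leaves. The left side of Theorem 1 is then at least $2d\,ms\ge\frac n4(8\ell)^{-1/s}$.

### C.2 Rescaling

Take a clique on $m=n/2\ge2$ nodes, and attach one pendant node to each of them. Give every edge probability $1/2$, so that $L$ is $\log2$ times the unweighted Laplacian.

The unweighted Laplacian has the simple eigenvalues $0$ and $2$. Its other eigenvalues are $\frac12\big(m+2\pm\sqrt{m^2+4}\big)$, each with multiplicity $m-1$. The smaller of these lies in $[\frac12,1)$, and the larger exceeds $2$.

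The eigenvector $g$ for the eigenvalue $2$ equals $1$ on the clique and $-1$ on the pendant nodes. It is thus orthogonal to the bottom $m$ eigenvectors.

Let $u$ be a clique node. The clique is connected with probability $1-o(1)$. So, uniformly in $v$, we have $p^*_{u,v}=1-o(1)$ on the clique and $p^*_{u,v}=\frac12-o(1)$ on the pendant nodes. For $d\le m$,
$$\operatorname{err}(\{u\},x)\ge\frac{\langle p^*_{u,\cdot},g\rangle^2}{n^2}=\frac1{16}-o(1).\qquad∎$$

### C.3 Symmetry

Let $m=n/2\ge4$ be a power of two, and let $\Gamma$ be an $m\times m$ Hadamard matrix. Take $m$ sources and $m$ targets. Put an edge of probability $\frac12+\frac14\Gamma_{uv}$ from each source $u$ to each target $v$. The symmetrized weights are at least $1/4$ on a complete bipartite graph, so $\lambda_2\ge m/4$.

The source-to-target block of $p^*$ is $\frac14\Gamma$ plus a matrix of rank one, and every singular value of $\Gamma$ is $\sqrt m$. The squared Frobenius distance from this block to any matrix of rank at most $d<m/2$ is therefore at least $(m-d-1)m/16\ge m^2/32$. Some row contributes at least $m/32=n/64$. ∎

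## D Proof of Corollary 1

Put $\ell=\sqrt N$.

**Part 1.** Truncation at $1$ only moves the estimate closer to $\tau_v$, so we bound the untruncated average. Given the live edges, the random seed falls in a cluster $A$ with probability $|A|/n$. Hence each summand in the definition of $\hat\tau_v$ has mean $\tau'_v=\mathbb P(|C_v|\ge\ell')$.

Summed over $v$, the second moments of one summand equal $n$ times the expected number of clusters with at least $\ell'$ nodes. This is at most $n^2/\ell'\le nd/\varepsilon$. The total variance of the average is thus at most $\varepsilon n$.

The total squared bias is at most $\sum_v(\tau_v-\tau'_v)$, the expected number of nodes with $\ell\le|C_v|<\ell'$. The $d$ largest clusters contain at most $\varepsilon n$ such nodes, and Theorem 1 bounds the rest. So
$$\mathbb E\|\hat\tau-\tau\|^2\le2\varepsilon n+300n\ell^{-\gamma/160},$$
and the claim follows from Theorem 2.

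**Part 2.** Let $P$ be the orthogonal projection onto the column space of $\operatorname{diag}(\tau)X^\top$. By Theorem 2 and the symmetry of $p^*$, both $(I-P)p^*$ and $p^*(I-P)$ have squared Frobenius norm at most $\beta n^2$.

The decomposition $p^*-Pp^*P=(I-P)p^*+Pp^*(I-P)$ is orthogonal, so $\|p^*-Pp^*P\|_F^2\le2\beta n^2$. The matrix $Pp^*P$ has the required form $\operatorname{diag}(\tau)X^\top\Theta X\operatorname{diag}(\tau)$.

**Part 3.** By Theorem 1, every $S$ with $|S|\le K$ satisfies
$$F(S)\le\mathbb E\sum_{i\le d}|C_{(i)}|+K\ell+300n\ell^{-\gamma/160}\le\mathbb E\sum_{i\le d}|C_{(i)}|+\beta n.$$
The random seeds miss a cluster of size $y$ with probability at most $e^{-jy/n}$, and $ye^{-jy/n}\le n/j$. In expectation, they therefore miss at most $dn/j$ nodes of the $d$ largest clusters. ∎
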